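# A Short Pathwise Proof of the Convergence Theorem for PSO-CREV

Claude

*Autonomous unpublished manuscript*

***Abstract*—Particle swarm optimization with controllable random exploration velocity (PSO-CREV) was introduced by Chen and Li, who analyzed it with a stochastic Lyapunov function and the theory of stochastic approximation. This paper derives their convergence theorem from two triangle inequalities on a single sample path. Assume that the exploration velocity and the recorded best positions are bounded, that the velocity coefficient tends to zero, and that the position coefficient lies in (0, 1). Then, with probability one, the velocity of each particle tends to zero, and the particle approaches a region around its mean target whose radius is twice the upper limit of the distance between its two records. If both records tend to the global optimum, so does the particle. Convergence to a region is also the sense intended by Chen and Li. We make the region explicit and show by example that it can be replaced neither by a point nor by a region of instantaneous width.**

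***Index Terms*—Almost sure convergence, contraction, limit set, particle swarm optimization with controllable random exploration velocity (PSO-CREV).**

## I. Introduction

Particle swarm optimization (PSO) [1] minimizes a fitness function $F$ on $\mathbb R^D$ by moving $M$ particles under the attraction of the best positions they have recorded. Particle $i$ has a position $X_i(n)$, a velocity $v_i(n)$, a personal record $P_i^r(n)$, and a neighborhood record $P_i^g(n)$. In the variant PSO-CREV of Chen and Li [2], coordinate $d$ evolves according to

$$
\begin{aligned}
v_{id}(n+1)=\varepsilon_i(n)\big[&v_{id}(n)+\phi_{1id}(n)\big(P^r_{id}(n)-X_{id}(n)\big)\\
&+\phi_{2id}(n)\big(P^g_{id}(n)-X_{id}(n)\big)+\xi_{id}(n)\big]
\end{aligned}\tag{1}
$$

$$
X_{id}(n+1)=\alpha X_{id}(n)+v_{id}(n+1)+(1-\alpha)\frac{\phi_{1id}(n)P^r_{id}(n)+\phi_{2id}(n)P^g_{id}(n)}{\phi_{id}(n)}.\tag{2}
$$

Here $\phi_{1id}=c_1r_{1id}$, $\phi_{2id}=c_2r_{2id}$, and $\phi_{id}=\phi_{1id}+\phi_{2id}$, where $c_1,c_2>0$ are constants and $r_{1id},r_{2id}$ are random numbers. The vector $\xi_i(n)$ is the exploration velocity.

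As in the pseudocode of [2, Fig. 4], the personal record starts at $X_i(0)$ and is replaced when the new position has strictly smaller fitness. In particular,

$$
P_i^r(n+1)\in\{P_i^r(n),\,X_i(n+1)\}.\tag{3}
$$

The record $P_i^g(n)$ is any personal record of least fitness in the neighborhood of particle $i$.

Theorem 1 of [2] states that the swarm converges with probability one, and that it converges to the global optimum $P^*$ if the records do. Remark 1 of [2] explains that the first assertion means convergence to a region. We prove both assertions using two observations.

First, the position update is a contraction with the fixed rate $\alpha$, disturbed by a velocity that carries the vanishing factor $\varepsilon_i(n)$. This holds for every outcome of the random numbers, so no averaging is required.

Second, by (3), a change of the personal record resets the distance between the particle and that record to zero. If the error is measured from the personal record, the motion of the records therefore adds no error term.

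Section II reviews earlier work. Section III rewrites the updating principle and specifies the region of convergence. Section IV contains the theorem, its proof, and a discussion of sharpness. Section V concludes.

## II. Preliminary Studies

Two lines of work are relevant.

The first uses the limit theory of stochastic processes. The argument in [2] has four stages:

1) a drift estimate for a quadratic Lyapunov function, combined with supermartingale convergence;
2) two inductions that bound second moments;
3) verification of the asymptotic rate of change condition of Kushner and Yin [3];
4) a stopping time argument for shifted processes.

We know of no other proof of this theorem. Yuan and Yin [4] discuss [2], but they prove weak convergence to an ordinary differential equation for a different recursion with a small constant step size. Recent continuous-time and mean-field analyses [5], [6] also concern other models.

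The second line treats a particle as a stable linear system with an input. Clerc and Kennedy [7] merged the two records into one weighted target and studied the resulting deterministic system. Chen and Li use the same target, and they observe that the roots of their deterministic reduced system tend to $\alpha$ and $0$ [2, Sec. III-B]. That observation is the closest precursor of our proof. For conventional PSO with moving records, stability of means and variances is studied in [8] and [9]. Bruned, Mas, and Wlodarczyk [10] treat the mean position as a linear recursion with a vanishing input, and they analyze the well-known oscillation of a particle between distinct records.

Our proof belongs to the second line, but it works with sample paths instead of moments. Bounding the upper limit of a contracting state by that of its input is a classical device, known in control theory as an asymptotic gain estimate [11]. The block argument in Property 1 below is the usual one for the "chaos game" of iterated function systems [12]. Both arguments are given in full, and no result of the cited papers is assumed.

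## III. Reformulation of the Problem

### A. The Random Target

We fix a particle and drop the subscript $i$. Norms are Euclidean. For uniform random numbers, with probability one all $\phi_d(n)$ are positive, and we can define

$$
\lambda_d(n)=\frac{\phi_{1d}(n)}{\phi_d(n)}\in[0,1],\qquad
W_d(n)=\lambda_d(n)P_d^r(n)+\big(1-\lambda_d(n)\big)P_d^g(n).\tag{4}
$$

With $\phi(n)=\operatorname{diag}(\phi_d(n))$, (1) and (2) become

$$
v(n+1)=\varepsilon(n)\big[v(n)+\phi(n)\big(W(n)-X(n)\big)+\xi(n)\big]\tag{5}
$$

$$
X(n+1)=\alpha X(n)+(1-\alpha)W(n)+v(n+1).\tag{6}
$$

Let $\Delta(n)=\|P^g(n)-P^r(n)\|$ and $\bar\Delta=\limsup_n\Delta(n)$. By (4),

$$
\|W(n)-P^r(n)\|\le\Delta(n).\tag{7}
$$

### B. The Region of Convergence

Let $\mathbf E_n$ denote expectation given the history up to the moment when the positions and records of iteration $n$ are known, but its random numbers have not been drawn. This is how conditional expectations are evaluated in [2, eq. (12)]. Put $\Phi=(c_1+c_2)/2$. Let $\mu$ and $\sigma^2>0$ be the mean and variance of $\lambda_d(n)$, which depend only on $c_1$ and $c_2$.

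The analysis in [2] is written in terms of $Q(n)=W(n)-P^*$. The constant $P^*$ cancels from its state vector and from the variance of $Q(n)$, which are

$$
\theta(n)=\big(v(n),Z(n)\big),\quad Z(n)=X(n)-\mathbf E_nW(n),\qquad
V(n)=\mathbf E_n\|W(n)-\mathbf E_nW(n)\|^2 .
$$

The limiting region is described there by $k(\theta)\le\Phi(1-\alpha)^2V(n)$ as $n\to\infty$, for some unspecified positive nondecreasing function $k$. Since $V(n)$ need not have a limit, we write the region as

$$
S=\Big\{\theta:\ k(\theta)\le\Phi(1-\alpha)^2\limsup_{n\to\infty}V(n)\Big\}.\tag{8}
$$

When $V(n)$ converges, this is the limiting region of [2]. Property 2 shows that, in general, convergence fails if the upper limit is replaced by the current value $V(n)$.

## IV. Convergence of PSO-CREV

### A. Statement of the Theorem

*Theorem 1:* Consider (1)–(3) with an arbitrary initial state. Assume the following for every particle.

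1) The sequence $\xi(n)$ is bounded.
2) $\varepsilon(n)\to0$.
3) $0<\alpha<1$.
4) The numbers $r_{1d}(n),r_{2d}(n)$ are independent $U(0,1)$ variables, drawn independently of the history at each iteration.
5) The sequences $P^r(n)$ and $P^g(n)$ are bounded.

Then, with probability one, every particle has the following properties.

a) $X(n)$ is bounded, $v(n)\to0$, and $\limsup_n\|X(n)-P^r(n)\|\le\bar\Delta$.

b) The distance from $\theta(n)$ to the region $S$ tends to zero, where $k(\theta)=\frac14\Phi(1-\alpha)^2\sigma^2\|\theta\|^2$.

c) If $P^r(n)\to P^*$ and $P^g(n)\to P^*$, then $X(n)\to P^*$.

Parts b) and c) are the two assertions of [2, Th. 1]. That theorem also assumes that $\sum_n\varepsilon(n)=\infty$ and that $\xi(n)$ is uniformly distributed with constant mean. Neither assumption is needed.

### B. Proof of the Theorem

Fix a particle and a sample path on which (4) is defined and Assumptions 1) and 5) hold. Put

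$$
e(n)=\|X(n)-P^r(n)\|,\qquad u(n)=e(n)+\|v(n)\|.
$$

*(1) Two inequalities.* By (3), $e(n+1)$ is either $0$ or $\|X(n+1)-P^r(n)\|$. In both cases, (6) and (7) give

$$
e(n+1)\le\alpha e(n)+(1-\alpha)\Delta(n)+\|v(n+1)\|.\tag{9}
$$

In (5), we have $\|W(n)-X(n)\|\le e(n)+\Delta(n)$, and the sequences $\phi(n)$, $\Delta(n)$, and $\xi(n)$ are bounded. Hence there is a finite $K$, independent of $n$, such that

$$
\|v(n+1)\|\le K|\varepsilon(n)|\big(u(n)+1\big).\tag{10}
$$

*(2) Boundedness.* Choose $N$ such that $2K|\varepsilon(n)|\le(1-\alpha)/2$ for $n\ge N$, and let $C=1+\sup_n\Delta(n)$. For $n\ge N$, (9) and (10) yield

$$
u(n+1)\le\alpha u(n)+\Delta(n)+2K|\varepsilon(n)|\big(u(n)+1\big)\le\frac{1+\alpha}{2}\,u(n)+C .
$$

By induction, $u(n)\le\max\{u(N),\,2C/(1-\alpha)\}$ for $n\ge N$. Thus $X(n)$ is bounded, and $v(n)\to0$ by (10).

*(3) Passage to the limit.* The number $\bar e=\limsup_ne(n)$ is finite, and (9) gives $\bar e\le\alpha\bar e+(1-\alpha)\bar\Delta$. Hence $\bar e\le\bar\Delta$, which completes a).

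Under the hypothesis of c), $\bar\Delta=0$. So $X(n)-P^r(n)\to0$, and $X(n)\to P^*$.

For b), (4) and Assumption 4) give $V(n)=\sigma^2\Delta(n)^2$, so $S$ is the ball $\|\theta\|\le2\bar\Delta$. By (7), $\|\mathbf E_nW(n)-P^r(n)\|\le\Delta(n)$. Therefore $\|\theta(n)\|\le\|v(n)\|+e(n)+\Delta(n)$, and the upper limit of the right side is at most $2\bar\Delta$. ∎

*Remark 1:* If $P^g(n)-P^r(n)\to0$, then $S=\{0\}$ and $\theta(n)\to0$, even when the records themselves have no limit. The proof also covers a clamped velocity, because clamping can only reduce the left side of (10).

*Remark 2:* Part c) does not depend on rule (3). For arbitrary bounded records, the right side of (9) gains the term $\|P^r(n+1)-P^r(n)\|$. This term is bounded, so step (2) holds with a larger $C$. It tends to zero under the hypothesis of c), so step (3) again gives $\bar e=0$.

### C. Properties and Discussions

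The proof of Theorem 1 is complete. The following two properties show how far its conclusion can be improved.

*Property 1—Exact Limit Set:* Under the assumptions of Theorem 1, the following holds with probability one. If $P^r(n)\to p$ and $P^g(n)\to q$, then the set of limit points of $X(n)$ is exactly the box

$$
B=\prod_{d=1}^D\big[\min(p_d,q_d),\ \max(p_d,q_d)\big].
$$

In particular, equality then holds in Theorem 1 a), and $X(n)$ has a limit only when $p=q$.

*Proof:* The distance $\delta(\cdot)$ to $B$ is convex and 1-Lipschitz, and $\delta(W(n))\to0$ by (4). Since $v(n)\to0$, (6) gives $\delta(X(n+1))\le\alpha\,\delta(X(n))+o(1)$. As $X(n)$ is bounded, taking upper limits shows that $\delta(X(n))\to0$.

For the converse, fix a rational vector $t\in[0,1]^D$ and an integer $m\ge1$. The variables $\lambda_d(n)$ are independent and identically distributed, with support $[0,1]$. Hence the events

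$$
A_l=\big\{|\lambda_d(lm+j)-t_d|\le1/m\ \text{ for all } d \text{ and all } 0\le j<m\big\},\qquad l=0,1,\ldots
$$

are independent and have the same positive probability. With probability one, infinitely many of them occur, and this holds simultaneously for the countably many pairs $(t,m)$.

Put $x_d=t_dp_d+(1-t_d)q_d$. Iterating (6) over a block on which $A_l$ occurs gives

$$
\|X(lm+m)-x\|\le\alpha^m\sup_n\|X(n)-x\|+\frac{\|p-q\|}{m}+o(1)
$$

as $l\to\infty$ along such blocks. Since $m$ is arbitrary, $\liminf_n\|X(n)-x\|=0$. These points $x$ are dense in $B$, and the set of limit points is closed. ∎

*Property 2—Failure of Stronger Readings:* Each of the following statements can fail with probability one, even under all the assumptions of [2, Th. 1].

1) $X(n)$ converges to a point.
2) $\theta(n)$ converges to the region (8) with $k(\theta)=\Phi\alpha(1-\alpha)\|Z\|^2$, the function suggested by the limiting coefficients in [2, eq. (16)].
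3) For some $k$ that vanishes at the origin and is positive elsewhere, the distance from $\theta(n)$ to $\{\theta:k(\theta)\le\Phi(1-\alpha)^2V(n)\}$ tends to zero.

*Proof:* Take $D=1$ and two particles, each with neighborhood $\{1,2\}$. Let $\alpha\in(1/2,1)$ and $\varepsilon(n)=1/(n+1)$. Let the exploration velocities be $U[-1,1]$ variables, independent of each other and of all the other random numbers. Choose

$$
F(x)=x^2(1-x)^2,\qquad X_1(0)=0,\qquad X_2(0)=1.
$$

Then $P_1^r(n)\equiv0$ and $P_2^r(n)\equiv1$, so all the assumptions hold. We follow particle 1.

For 1), resolve the tie for the neighborhood record in favor of particle 2. By Property 1, the limit points of $X(n)$ fill $[0,1]$. Ties are not essential here. If instead $F(1)=0$, $F(0)=1$, and $F=2$ elsewhere, the records are almost surely the same, because the independent summand $\varepsilon(n)\xi(n)$ makes $X(n+1)=1$ an event of probability zero.

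For 2), use the same example. There $Z(n)=X(n)-(1-\mu)$, so $\limsup_n Z(n)^2\ge1/4$. Statement 2) would give $\limsup_n Z(n)^2\le(1-\alpha)\sigma^2/\alpha<1/4$, since a variable with values in $[0,1]$ has variance at most $1/4$.

For 3), keep the polynomial $F$, and resolve the tie in favor of particle 1 for even $n$ and particle 2 for odd $n$. This is permitted, as [2] prescribes no rule for ties in the neighborhood record. Since $W(n)\ge0$, $v(n)\to0$, and $X(n)$ is bounded, (6) gives $\liminf_nX(n)\ge0$. With probability one, $W(n)=1-\lambda(n)\ge1/2$ for infinitely many odd $n$, and along these times

$$
X(n+1)\ge\frac{1-\alpha}{2}-o(1).
$$

At the even time $n+1$, both records equal $0$. Thus $Z(n+1)=X(n+1)$ and $V(n+1)=0$. The set in 3) is then $\{0\}$, and $\theta(n+1)$ does not approach it. ∎

The last example exploits the motion of the center $\mathbf E_nW(n)$. The increment of this center is absent from the recursion for $\theta(n)$ in [2, eq. (10)]. Our proof never has to estimate it, because (9) measures the error from the personal record.

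## V. Conclusion

The convergence theorem for PSO-CREV follows from inequalities (9) and (10), without moment estimates, martingales, or stochastic approximation. Under Assumptions 1)–5), the following hold with probability one.

1) The velocity tends to zero, and the state converges to the region (8), a ball of radius $2\bar\Delta$.
2) If both records converge to the global optimum, so does the particle.
3) If the records converge to different points, the limit points of the particle fill the box between them.

As in [2], boundedness of the records is an assumption, and their convergence to the global optimum is not asserted. Finding conditions on $F$ and $\xi(n)$ that guarantee these two properties is a separate problem.
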